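# Rapid Influence Maximization with Random Thresholds: The Integrality Gap of the Positive Influence Dominating Set Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The positive influence dominating set (PIDS) problem asks for a minimum weight set of nodes such that every other node $i$ has at least $g_i$ neighbors in the set. We keep the graph and the weights adversarial, but let each node require an independent random fraction of its neighbors, drawn from a law $\mu$ on $(0,1]$. Let $\Gamma(\mu)$ be the worst ratio of the expected optimum to the expected value of the strong linear programming relaxation of Raghavan and Zhang. We define an explicit index $\kappa$ of $\mu$ and prove that $\Gamma(\mu)=\kappa\pm O(1+\log\kappa)$. Both quantities are finite exactly when the upper tail of $\mu$ satisfies a doubling condition. A polynomial time algorithm that does not know $\mu$ attains the upper bound in expectation. Assuming the Unique Games Conjecture and NP $\not\subseteq$ P/poly, its ratio is optimal up to the additive term. For uniform thresholds, we obtain the ratio $2+\sqrt3$ in expectation with an algorithm that only observes which nodes are influenced.

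**Keywords:** influence maximization • dominating set • random thresholds • integrality gap • strong formulation

## 1. Introduction

People differ in how much peer influence they need before adopting a product. A marketer who wants an entire network to adopt after one round of influence must therefore choose carefully whom to pay. In the *positive influence dominating set (PIDS) problem*, each node $i$ of a graph $G=(V,E)$ has a weight $b_i$ and a threshold $g_i\in\{1,\dots,deg(i)\}$. A set $T\subseteq V$ *influences* $i$ if it contains $i$ or at least $g_i$ neighbors of $i$. A PIDS is a set that influences every node, and we seek one of minimum weight.

Raghavan and Zhang (2022) gave a formulation that is exact on trees, and they used it to solve instances with millions of nodes to near optimality. Yet in the worst case the problem is hard to approximate within a logarithmic factor. Their graphs are real, but their thresholds are independent and uniform, as in the linear threshold model of Kempe et al. (2003). This suggests a question. *Can randomness in the thresholds alone make the formulation strong on every graph and for all weights? If so, for which distributions?*

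The answer is sensitive to the distribution. If each node requires a fraction of its neighbors that is uniform on $(0,1]$, the expected optimum is always less than 3.74 times the expected linear programming (LP) bound. If the fraction is uniform on $(0,0.99]$, this ratio is unbounded. We determine the ratio for every distribution, up to an additive term that is logarithmic in its value.

### 1.1. Related Literature

Let $\Delta$ be the maximum degree. Cicalese et al. (2013) give a $(\ln(2\Delta)+1)$-approximation for the problem under the name vector domination. Dinh et al. (2014) prove hardness within $\ln\Delta-O(\ln\ln\Delta)$ when all nodes require the same fraction of their neighbors. General rounding results for covering programs (Chekuri and Quanrud 2019) and results for covering with random requests (Gupta et al. 2024) also have logarithmic factors. We know of no earlier bound on the gap or approximability of the PIDS problem that exploits random thresholds.

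The closest quantitative result is due to Saket and Sviridenko (2012). For set cover with frequency $s$ and set size $\Delta$, they obtain a ratio of about $s(1-\Delta^{-1/s})$, with a nearly matching gap when $s=\Theta(\log\Delta)$. Our index has the same form, with a ratio of tail probabilities in place of $\Delta$. The main difficulty is to justify this replacement when the degrees are unrestricted.

We use several known ideas. Randomized rounding followed by repair appears in Srinivasan (2001). Leave-one-out analysis comes from learning theory (Bousquet and Elisseeff 2002) and scenario optimization (Calafiore and Campi 2005). Our hardness proof uses the test of Austrin and Mossel (2009) and sparsification by sampling (Trevisan 2001). The algorithm for uniform thresholds is a local ratio method (Bar-Yehuda and Even 1985) that is run adaptively, as in Deshpande et al. (2014).

### 1.2. Our Contributions and Organization

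In Section 2, we define the gap $\Gamma$ and the index $\kappa$ and state the main theorem. We also show that the basic formulation has an unbounded gap under every law, so the strengthening of Raghavan and Zhang is needed. Section 3 proves the upper bound. Section 4 proves the lower bound and the conditional hardness result, both with unit weights. Section 5 treats uniform thresholds, and Section 6 concludes. Table 1 gives some examples. All ratios in this paper are ratios of expectations.

**Table 1.** The Gap for Some Threshold Laws

| Required fraction of neighbors | Index $\kappa$ | Gap $\Gamma$ |
|---|---|---|
| Uniform on $(0,1]$ | $1$ | at most $2+\sqrt3$ |
| Minimum of $k$ independent uniforms | $(0.638\ldots+o(1))\sqrt k$ | $(0.638\ldots+o(1))\sqrt k$ |
| $1$ with probability $\epsilon\le 1/e$, otherwise $1/2$ | $\ln(1/\epsilon)$ | $(1+o(1))\ln(1/\epsilon)$ |
| Any law whose support excludes $1$ | $\infty$ | $\infty$ |

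*Note.* The asymptotics are for $k\to\infty$ and $\epsilon\to0$.

## 2. Formulations with Random Thresholds

Graphs have no isolated nodes, and weights are positive. Let $n(i)$ be the set of neighbors of $i$, and write $x(S)=\sum_{j\in S}x_j$. The *slack* $c_i=deg(i)-g_i$ is the number of unselected neighbors that an unselected node $i$ can tolerate. In this notation, the relaxation LP4 of Raghavan and Zhang (2022) minimizes $\sum_i b_ix_i$ over $x\in[0,1]^V$ subject to

$$(|S|-c_i)\,x_i+x(S)\ \ge\ |S|-c_i\qquad \forall i\in V,\ S\subseteq n(i),\ |S|>c_i.\tag{1}$$

Its binary solutions are exactly the PIDSs. Let $z_{LP}$ be its optimal value, and let $z_{IP}$ be the minimum weight of a PIDS. Keeping only $S=n(i)$ in (1) gives the basic relaxation LP1.

Let $P_i\subseteq[0,1]^V$ be the polytope defined by the inequalities of node $i$. It depends on no threshold other than $g_i$, and it is closed under increasing coordinates within the cube. The feasible region $P=\bigcap_iP_i$ has a compact extended formulation (Raghavan and Zhang 2022, section 3).

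Fix a probability law $\mu$ on $(0,1]$. After $G$ and $b$ are chosen, draw $\theta_i\sim\mu$ independently and set $g_i=\lceil\theta_i\,deg(i)\rceil$. Define

$$\Gamma(\mu)=\sup_{G,\,b}\ \frac{\mathbb E\,z_{IP}}{\mathbb E\,z_{LP}}.$$

The *upper tail* of $\mu$ is $F(t)=\Pr(\theta>1-t)$ for $0\le t\le1$. For integers $0\le s\le deg(i)$,

$$\Pr(c_i<s)=F(s/deg(i)).\tag{2}$$

A *cell* is a pair of integers $(s,d)$ with $1\le s\le d$ and $F(s/d)>0$. Define

$$\rho(s,d)=\frac{F((s-1)/d)}{F(s/d)},\qquad \kappa=\kappa(\mu)=\sup_{\text{cells }(s,d)}\ s\left(1-\rho(s,d)^{1/s}\right).$$

To interpret $\rho$, consider a node of degree $d$ that is still uninfluenced when all but $s$ of its neighbors are selected. Then $\rho(s,d)$ is the probability that one more neighbor will not suffice. The cell $(1,1)$ shows that $\kappa\ge1$.

**Theorem 1.** *Let $\mu$ be any law on $(0,1]$. Put $\kappa^+=\kappa+7\ln\kappa+43$ and $\kappa^-=\kappa-24\ln\kappa-24$, where both are infinite if $\kappa=\infty$.*

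*(a) We have $\Gamma(\mu)\le\kappa^+$. If $\kappa<\infty$, a randomized polynomial time algorithm that does not depend on $\mu$ returns a PIDS of expected weight at most $\kappa^+\,\mathbb E z_{LP}$.*

*(b) We have $\Gamma(\mu)\ge\kappa^-$, even with unit weights.*

*(c) Assume the Unique Games Conjecture and NP $\not\subseteq$ P/poly, and let $\gamma<\kappa^-$. No randomized polynomial time algorithm returns a PIDS of expected weight at most $\gamma\,\mathbb E z_{IP}$ on all graphs with unit weights.*

The proof is in Sections 3 and 4. Both directions use the fact that a short interval fits inside a single grid interval of prescribed relative length.

**Lemma 1.** *For every $t\in(0,1]$ and integer $K\ge1$, there are integers $s\le d$ with $K\le s\le K+2$ and*

$$\frac{s-1}{d}\le\Big(1-\frac1{9K^2}\Big)t<t\le\frac sd .$$

**Proof.** Let $I$ be the open interval between $(1-1/(9K^2))t$ and $t$. It suffices to find $d$ with $K\le dt\le K+2$ such that $I$ contains no multiple of $1/d$. We can then take $s=\lceil dt\rceil$.

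If $t\le1/2$, choose $d$ with $K+1/2<dt\le K+1$. The interval $dI$ has length less than $1/2$, so it lies in $(K,K+1)$.

If $t>1/2$, let $d_0=\lceil K/t\rceil\le2K$. Both $d=d_0$ and $d=d_0+1$ satisfy $K\le dt\le K+2$. Inside $(0,1)$, a multiple of $1/d_0$ and a multiple of $1/(d_0+1)$ are distinct, so they differ by at least $1/(d_0(d_0+1))\ge1/(6K^2)$. Hence $I$ cannot contain one of each. □

By the definition of $\kappa$, for integers $k,d$ with $\kappa<k\le d$,

$$F((k-1)/d)\ \ge\ (1-\kappa/k)^k\,F(k/d).\tag{3}$$

Because $\ln(1-v)\ge-v-v^2$ on $[0,1/2]$, we also have

$$(1-u/s)^s\ge e^{-u-1}\qquad\text{for }u>0,\ s\ge\max\{u^2,2u\}.\tag{4}$$

Let $\lambda\ge\max\{\kappa,2\}$ be an integer. Lemma 1 with $K=\lambda^2$, together with (3) and (4), gives

$$F\big((1-1/(9\lambda^4))\,t\big)\ \ge\ e^{-\kappa-1}F(t)\qquad\forall t\in(0,1].\tag{5}$$

**Corollary 1.** *The gap $\Gamma(\mu)$ is finite if and only if there is a constant $C$ with $F(t)\le C\,F(t/2)$ for all $t\in(0,1]$.*

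**Proof.** By Theorem 1, the gap is finite exactly when $\kappa$ is. If $\kappa<\infty$, iterating (5) gives $C$. Conversely, given $C$, every cell with $s\ge2$ has $\rho\ge1/C$, and so $s(1-\rho^{1/s})\le\ln(1/\rho)\le\ln C$. □

We can now verify the indices in Table 1. The minimum of $k$ uniforms has $F(t)=t^k$, so $\kappa=\max_s s(1-(1-1/s)^{k/s})$. This equals $1$ for $k=1$. It is asymptotic to $\sqrt k\,\max_{y>0}y(1-e^{-1/y^2})$ for large $k$. In the third row, cells with $s\ge2$ have $\rho\in\{\epsilon,1\}$, and $\rho(s,2s-1)=\epsilon$. Letting $s\to\infty$ gives $\kappa=\ln(1/\epsilon)$. In the last row, $F$ vanishes near zero, so the doubling condition fails.

**Proposition 1.** *For every $\mu$, the ratio $\mathbb Ez_{IP}/\mathbb Ez_{LP1}$ is unbounded, even with unit weights.*

**Proof.** If $\kappa=\infty$, apply Theorem 1(b). Otherwise, (5) implies $F(1/d)>0$ for every $d$. Take $N$ disjoint edges, and join $d-1$ hubs to all $2N$ endpoints. Call one of the $N$ edges *critical* if one of its endpoints has threshold $d$. This happens with some probability $q>0$ that does not depend on $N$.

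A PIDS contains an endpoint of every critical edge, so $\mathbb Ez_{IP}\ge qN$. In LP1, it is feasible to assign $1$ to the hubs, $1/d$ to the endpoints with threshold $d$, and $0$ elsewhere. Thus $\mathbb Ez_{LP1}\le d-1+2qN/d$. Let $N\to\infty$ and then $d\to\infty$. □

## 3. Rounding the Strong Formulation

We round a slightly regularized LP solution. For an integer $\lambda\ge2$, let

$$\psi(x)=\sum_{j\in V}b_j\big(x_j+x_j^2/\lambda\big).$$

**Algorithm 1** (Rounding at Scale $\lambda$)

1. Compute the minimizer $x^*$ of $\psi$ over $P$.
2. Put each node $j$ into a set $X$ independently with probability $\min\{1,\lambda x_j^*\}$.
3. For every $i\notin X$ with $k=|n(i)\setminus X|-c_i\ge1$, choose the cheaper of two repairs: node $i$ itself, or the $k$ lightest nodes of $n(i)\setminus X$.
4. Return $X$ together with all the repairs.

The output is a PIDS. Step 1 is a convex quadratic program of polynomial size, so it takes polynomial time (Kozlov et al. 1979). Note that $\psi(x^*)\le(1+1/\lambda)z_{LP}$.

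Let $y^i$ be the minimizer of $\psi$ over $\bigcap_{j\ne i}P_j$. It does not depend on $g_i$. We will show that node $i$ is much less likely to need a repair than to draw a threshold that moves $x^*$ away from $y^i$. The first lemma bounds the total movement.

**Lemma 2.** *For every choice of thresholds, $\sum_{i}\sum_{j}b_j(x_j^*-y_j^i)^2\le2(\lambda+1)z_{LP}$.*

**Proof.** Let $N=|V|$ and $\bar y=\frac1{N-1}\sum_iy^i$. For each $j$, the coordinatewise minimum of $\bar y$ and $\mathbf 1$ dominates $\frac1{N-1}\sum_{i\ne j}y^i\in P_j$. This minimum therefore lies in $P$. The function $\psi$ is increasing and convex on the nonnegative orthant, and $\psi(ax)\le a^2\psi(x)$ for $a\ge1$. Hence

$$\psi(x^*)\le\psi(\bar y)\le\Big(\frac N{N-1}\Big)^2\frac1N\sum_i\psi(y^i).$$

Because $(N-1)^2/N\ge N-2$, this gives $\sum_i(\psi(x^*)-\psi(y^i))\le2\psi(x^*)$.

The point $x^*$ is feasible for the problem that defines $y^i$. First-order optimality thus gives $\psi(x^*)-\psi(y^i)\ge\frac1\lambda\sum_jb_j(x^*_j-y^i_j)^2$. Sum over $i$. □

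**Lemma 3.** *Let $Y$ be a sum of $s$ independent Bernoulli variables. Let $R\ge1$ be an integer, let $a\ge2$, and suppose $\mathbb EY\ge aR$. Then*

$$\mathbb E(R-Y)^+\le a^{R-1}\big(1-(a-1)R/s\big)^s\le e^{1-a}.$$

**Proof.** Every integer $k$ satisfies $k^+\le a^{k-1}$, so $\mathbb E(R-Y)^+\le a^{R-1}\mathbb Ea^{-Y}$. The arithmetic-geometric mean inequality gives $\mathbb Ea^{-Y}\le(1-(1-1/a)\mathbb EY/s)^s$. This proves the first bound. That bound is at most $a^{R-1}e^{-(a-1)R}$, and $a\le e^{a-1}$. □

The next lemma is the only place where the upper bound uses the law $\mu$.

**Lemma 4.** *Suppose $\lambda\ge\kappa+4+\ln\lambda$. Fix a node $i$ and a set $A\subseteq n(i)$, and define*

$$Z=\mathbf 1[i\notin X]\,\big(|A\setminus X|-c_i\big)^+,\qquad D=\sum_{j\in A\cup\{i\}}(x_j^*-y_j^i)^2 .$$

*Then $\mathbb EZ\le72\lambda^6e^{\kappa+4-\lambda}\,\mathbb ED$.*

**Proof.** Let $d=deg(i)$, $\delta=1/(6\lambda^3)$, and $\alpha=\lambda-\kappa-4\ge\ln\lambda$. Condition on all thresholds other than $g_i$. Then $y=y^i$ is fixed, whereas $x^*$ and $D$ are functions of $c=c_i\in\{0,\dots,d-1\}$. Let $u(c)$ be the expectation of $Z$ over the rounding.

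Call $c$ *near* if $D<\delta^2$ and *far* otherwise. Because $\Pr(\text{far})\le36\lambda^6\,\mathbb ED$, it suffices to prove that $\mathbb Eu(c)\le2e^{-\alpha}\Pr(\text{far})$.

First, we show that

$$u(c)\le e^{2-\lambda}\qquad\text{for every }c.\tag{6}$$

Let $S'=\{j\in A:\lambda x_j^*<1\}$ and $r=|S'|-c$. Then $Z\le(r-|X\cap S'|)^+$. If $\lambda x_i^*\ge1$ or $r\le0$, then $Z=0$. Otherwise, (1) gives

$$\mathbb E|X\cap S'|=\lambda x^*(S')\ge\lambda r(1-x_i^*)\ge(\lambda-1)r,\tag{7}$$

and Lemma 3 with $a=\lambda-1$ yields (6). Thus the far values contribute at most $e^{-\alpha}\Pr(\text{far})$ to $\mathbb Eu(c)$.

Second, we prove the same bound for the near values. Let

$$S=\{j\in A:y_j<1/\lambda+\delta\},\qquad s=|S|.$$

This set does not depend on $c$. When $c$ is near, every $j\in A\cup\{i\}$ with $y_j\ge1/\lambda+\delta$ is selected with certainty. In particular, $Z\le(s-c-|X\cap S|)^+$.

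The near values therefore contribute nothing if $y_i\ge1/\lambda+\delta$ or if no near value is less than $s$. Otherwise, let $c_0<s$ be the smallest near value, and put $R=s-c_0$. All values below $c_0$ are far, and all near values $c\ge s$ have $u(c)=0$. By (2),

$$\Pr(\text{far})\ge F\Big(\frac{s-R}d\Big),\qquad \mathbb E\big[u(c)\mathbf 1[\text{near}]\big]\le F\Big(\frac sd\Big)\max_{c\text{ near}}u(c).\tag{8}$$

*Case 1: $s>9\lambda^4R$.* By (5), $F(s/d)\le e^{\kappa+1}F((s-R)/d)$. By (6) and (8), the near values contribute at most $e^{\kappa+3-\lambda}\Pr(\text{far})\le e^{-\alpha}\Pr(\text{far})$.

*Case 2: $s\le9\lambda^4R$.* Let $c$ be near, and let $x$ and $x^0$ be the minimizers for $c$ and $c_0$. On $S\cup\{i\}$, the coordinates of both are at most $1/\lambda+2\delta\le1/(\lambda-1)$. Inequality (1) for $x^0$ and the Cauchy–Schwarz inequality give, respectively,

$$x^0(S)\ge R\Big(1-\frac1{\lambda-1}\Big),\qquad |x(S)-x^0(S)|\le2\delta\sqrt s\le\frac R\lambda .$$

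Each $j\in S$ is selected with probability at least $(\lambda-1)x_j$. Therefore $\mathbb E|X\cap S|\ge(\lambda-3)R$. In particular, $m=s/R$ satisfies $m\ge\lambda-3>\kappa$. Because $s-c\le R$, Lemma 3 with $a=\lambda-3$ gives

$$u(c)\le\lambda^{R-1}\Big(1-\frac{\kappa+\alpha}m\Big)^{mR}\le\lambda^{R-1}e^{-\alpha R}\Big(1-\frac\kappa m\Big)^{mR}\le e^{-\alpha}\Big(1-\frac\kappa m\Big)^{mR}.$$

Now apply (3) for $k=s-R+1,\dots,s$. Each such $k$ is at least $m$, because $(s-R+1)R-s=(R-1)(s-R)\ge0$. Also, $(1-\kappa/k)^k$ is increasing for $k>\kappa$. Hence

$$F((s-R)/d)\ge(1-\kappa/m)^{mR}\,F(s/d).$$

By (8), the near values again contribute at most $e^{-\alpha}\Pr(\text{far})$. □

**Proof of Theorem 1(a).** Assume $\kappa<\infty$, and take $\lambda=\lceil\kappa+7\ln\kappa+40\rceil$. Then $\lambda\le42\kappa$, and the hypothesis of Lemma 4 holds. The expected weight of $X$ is at most $\lambda\,\mathbb E\psi(x^*)\le(\lambda+1)\mathbb Ez_{LP}$.

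To bound the repairs, let $Z_{it}$ and $D_{it}$ be the variables of Lemma 4 for $A=\{j\in n(i):b_j>t\}$. Suppose $i$ needs a repair, and let $w_1,\dots,w_k$ be the weights of the $k$ lightest nodes of $n(i)\setminus X$. These are all but the $c_i$ heaviest nodes of that set, so exactly $Z_{it}$ of the weights $w_l$ exceed $t$. The repair costs

$$\min\Big\{b_i,\sum_lw_l\Big\}\le\sum_l\min\{b_i,w_l\}=\int_0^{b_i}Z_{it}\,dt .$$

Moreover, $\int_0^{b_i}D_{it}\,dt\le\sum_jb_j(x_j^*-y_j^i)^2$. By Lemmas 4 and 2, the expected cost of all repairs is at most

$$144(\lambda+1)\lambda^6e^{\kappa+4-\lambda}\,\mathbb Ez_{LP}\le144\cdot43\cdot42^6e^{-36}\,\mathbb Ez_{LP}\le\mathbb Ez_{LP}.$$

The total is at most $(\lambda+2)\mathbb Ez_{LP}\le\kappa^+\mathbb Ez_{LP}$.

To remove the dependence on $\mu$, run Algorithm 1 at the scales $2,\dots,|V|+1$ and return the best solution. If the scale chosen above is not among them, consider the smaller scale $|V|+1$. At this scale, (7) with $r\ge1$ would imply $|S'|\ge|V|$, which is impossible. No repairs occur, and the expected weight is at most $(|V|+2)\mathbb Ez_{LP}\le\kappa^+\mathbb Ez_{LP}$. □

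The same proof applies when different nodes have different laws, each of index at most $\kappa$.

## 4. Lower Bounds for the PIDS Problem

We show that a cell with small $\rho$ lets random thresholds simulate hypergraph vertex cover. Let $\tau(H)$ and $\tau^*(H)$ be the integral and fractional vertex cover numbers of a hypergraph $H$. Repeated edges are allowed.

**Lemma 5.** *Fix a cell $(s,d)$ with $s\ge2$ and a number $\rho_0\ge\max\{\rho(s,d),s^{-s}\}$. Given an $s$-uniform hypergraph $H$ with $L\ge1$ edges, one can construct in polynomial time a graph with unit weights and an integer $h\ge1$ such that*

$$\big|\mathbb Ez_{IP}/h-\tau(H)\big|\le\mathcal E,\qquad \mathbb Ez_{LP}/h\le\tau^*(H)+\mathcal E,\qquad\text{where }\mathcal E=1+2s^2\rho_0L.$$

**Proof.** Delete the isolated vertices of $H$. Put $\phi=F(s/d)$, $J=\lceil s^2/\phi\rceil$, and $h=dLJ$. A *block* has one *vertex node* for each vertex of $H$ and $J$ *edge nodes* for each edge. Each edge node is adjacent to the $s$ vertex nodes of its edge. Take $h$ disjoint blocks and $h$ hubs. Join every vertex node to all hubs, and join every edge node to $d-s$ hubs.

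Call an edge node $i$ *exceptional* if $c_i<s-1$. This has probability at most $\rho_0\phi$. Call a vertex node $i$ with $k$ adjacent edge nodes *exceptional* if $c_i<k$. Because $k\le LJ$, this has probability $F(k/(k+h))\le F(1/d)\le\rho_0$. The expected number of exceptional nodes in a block is at most

$$LJ\phi\rho_0+sL\rho_0\le(s^2+s+1)\rho_0L\le2s^2\rho_0L .$$

Place an optimal fractional cover of $H$ on the vertex nodes of each block, and assign zero to the edge nodes. Then set all hubs and exceptional nodes to one. Every node $i$ now has $x_i=1$ or $\sum_{j\in n(i)}(1-x_j)\le c_i$, and either condition implies (1). Starting from an optimal integral cover gives a PIDS in the same way. This proves both upper bounds.

For the lower bound, call an edge of $H$ *dead* in a block if all $J$ of its edge nodes have $c_i\ge s$. This has probability $(1-\phi)^J\le e^{-s^2}\le\rho_0$. For every other edge, a PIDS contains one of its vertex nodes or one of its edge nodes. Replace each selected edge node by a vertex of its edge, and add one vertex for each dead edge. The result covers $H$. Thus $\mathbb Ez_{IP}/h\ge\tau(H)-\rho_0L$. □

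We use the Unique Games Conjecture in its standard biregular form (Khot 2002, Khot and Regev 2008). An instance is a biregular bipartite graph on $U\cup W$ with a permutation $\pi_{uw}$ of $\{1,\dots,Q\}$ on each edge. A labeling satisfies $uw$ if $\pi_{uw}(\mathrm{lab}(w))=\mathrm{lab}(u)$. The value of the instance is the largest fraction of edges that a labeling satisfies. The conjecture says that, for every $\eta'>0$ and some $Q$, it is NP-hard to distinguish value at least $1-\eta'$ from value at most $\eta'$. A proof has been announced (OpenAI 2026), but we keep it as a hypothesis.

**Lemma 6.** *Fix an integer $s\ge3$ and $p\in(0,1)$, and let $\Lambda=\lceil2(1-p)^{-s}\rceil$.*

*(i) For all large $N$, some $s$-uniform hypergraph with $\Lambda N$ edges has $\tau>pN$ and $\tau^*\le N/s$.*

*(ii) Under the Unique Games Conjecture, a randomized polynomial time reduction maps a Boolean formula to an integer $N\ge s^2$ and an $s$-uniform hypergraph with $\Lambda N$ edges. With probability at least $0.9$, we have $\tau\le N(1/s+3/s^2)$ if the formula is satisfiable, and $\tau>pN$ if it is not.*

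**Proof.** Consider a random edge on $N$ vertices with the following property.

(∗) Every set of at most $pN$ vertices misses the edge with probability at least $(1-p)^s/2$.

A fixed set of that size covers $\Lambda N$ independent samples with probability at most $e^{-N}$. Hence the samples have $\tau>pN$ with probability at least $1-(2/e)^N$. A uniformly random $s$-subset satisfies (∗) for large $N$, and the constant vector $1/s$ is a fractional cover. This proves (i).

For (ii), let $\beta=1/(s-1)$, and let $\eta>0$ be a small rational number. Take the all-ones vector in $\{0,1\}^s$ with probability $\beta^2$, and otherwise take a uniformly random unit vector. The coordinates are pairwise independent with mean $\beta$. With probability $\eta$, replace the vector by $s$ independent bits of mean $\beta$. The resulting law $\nu$ is still pairwise independent, has full support, and satisfies $\nu(\mathbf 0)\le\eta$.

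Draw $z^1,\dots,z^s\in\{0,1\}^Q$ by sampling $(z^1_q,\dots,z^s_q)\sim\nu$ independently for each $q$. We use a theorem of Mossel (2010), stated as theorem 2.5 in the arXiv version of Austrin and Mossel (2009). It provides $k$ and $\xi>0$, independent of $Q$, with the following property. If $f:\{0,1\}^Q\to[0,1]$ has all its degree-$k$ influences below $\xi$ under the $\beta$-biased measure, then

$$\mathbb E\prod_{j=1}^sf(z^j)\ge(\mathbb Ef)^s-\eta.\tag{9}$$

Reduce the formula to a unique game with $\eta'<\min\{\eta,\eta\xi^2/(4k)\}$. Call the elements of $W\times\{0,1\}^Q$ *points*. Choose a uniform $u\in U$ and independent uniform neighbors $w_1,\dots,w_s$ of $u$. Form the tuple of points $(w_j,z^j\circ\pi_{uw_j})$, $j=1,\dots,s$. All entries have the same law, which we call $\omega$.

*Completeness.* Suppose a labeling satisfies a $1-\eta'$ fraction of the edges. The set $\{(w,z):z_{\mathrm{lab}(w)}=1\}$ has $\omega$-measure $\beta$. It misses the tuple with probability at most $s\eta'+\eta\le(s+1)\eta$.

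*Soundness.* Suppose the value is at most $\eta'$, and let $\sigma$ be any set of points. Put $f_w(z)=\mathbf 1[(w,z)\notin\sigma]$ and $f_u(z)=\mathbb E_{w\sim u}f_w(z\circ\pi_{uw})$. We use the decoding argument of Khot et al. (2007).

If $f_u$ has a coordinate of degree-$k$ influence at least $\xi$, label $u$ by it. By convexity, for at least a $\xi/2$ fraction of the neighbors $w$, the corresponding coordinate has degree-$k$ influence at least $\xi/2$ on $f_w$. Each $f_w$ has at most $2k/\xi$ such coordinates, and we label $w$ by a random one. In expectation this satisfies at least a $\xi^2/(4k)$ fraction of the edges at $u$. Hence (9) applies to $f_u$ for all but an $\eta$ fraction of $U$. By Jensen's inequality,

$$\Pr(\sigma\text{ misses the tuple})=\mathbb E_u\mathbb E\prod_jf_u(z^j)\ge(1-\omega(\sigma))^s-2\eta.\tag{10}$$

*Sampling.* Replace each point $v$ by a cloud of $N\omega(v)$ vertices, where $N$ is a large constant multiple of $|W|$ that makes these numbers integers. To draw an edge, draw a tuple and choose one uniform vertex from the cloud of each distinct point in it. Draw $\Lambda N$ edges independently.

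In the soundness case, let $C$ be a set of at most $pN$ vertices. Put each point into $\sigma$ independently, with probability equal to the fraction of its cloud in $C$. The probability that $C$ misses the edge equals the probability that this random $\sigma$ misses the tuple. Because $\mathbb E\,\omega(\sigma)\le p$, (10) and convexity show that it is at least $(1-p)^s-2\eta$. So (∗) holds for small $\eta$.

In the completeness case, Markov's inequality shows that, with probability at least $0.9$, some $\beta N$ vertices cover all but $10(s+1)\eta\Lambda N$ edges. For small $\eta$, this gives $\tau\le\beta N+N/s^2\le N(1/s+3/s^2)$.

Finally, pad each short edge to size $s$ with new private vertices. This does not change $\tau$. □

**Proof of Theorem 1(b) and (c).** We prove both statements with $a-24\ln a-23$ in place of $\kappa^-$, for every integer $a$ with $2\le a<\kappa$. This suffices: take $a=\lceil\kappa\rceil-1$, or let $a\to\infty$ if $\kappa=\infty$. The statements are trivial when $\kappa\le2$ or when the claimed bound is at most one, so assume otherwise.

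First, we find a cell $(s,d)$ with

$$a<s\le9a^4,\qquad \rho(s,d)\le\rho_0:=\big(1-(a-1)/s\big)^s.$$

Because $a<\kappa$, some cell $(s_0,d_0)$ has $s_0>a$ and $\rho(s_0,d_0)<(1-a/s_0)^{s_0}\le e^{-a}$. If $s_0\le9a^4$, use this cell. Otherwise, apply Lemma 1 with $t=s_0/d_0$ and $K=a^2$. The resulting interval $[(s-1)/d,s/d]$ contains $[(s_0-1)/d_0,s_0/d_0]$. Thus $\rho(s,d)\le e^{-a}\le\rho_0$ by (4). In both cases $\rho_0\ge s^{-s}$.

Second, put $\ell=\log_2(6s^4)<24\ln a+16$ and $p=(a-1-\ell)/s$. Then $0<p<1$ and $\ell\le s$, so

$$(1-p)^s\ge\rho_0(1+\ell/s)^s\ge2^\ell\rho_0=6s^4\rho_0 .$$

Apply Lemma 5 to the hypergraphs of Lemma 6, with $N\ge s^2$. Because $\Lambda\le3(1-p)^{-s}$, we have $\mathcal E\le1+N/s^2\le2N/s^2$. Consequently:

- If $\tau>pN$, then $\mathbb Ez_{IP}\ge hN(p-2/s^2)$.
- In Lemma 6(i), $\mathbb Ez_{LP}\le hN(1/s+2/s^2)$.
- If $\tau\le N(1/s+3/s^2)$, then $\mathbb Ez_{IP}\le hN(1/s+5/s^2)$.

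Moreover,

$$\frac{p-2/s^2}{1/s+5/s^2}\ge ps-6=a-\ell-7>a-24\ln a-23 .$$

This proves (b).

For (c), suppose an algorithm has ratio $\gamma<a-24\ln a-23$. Its expected output weight then separates the two cases of Lemma 6(ii) by $\Omega(hN)$. The weight lies in $[0,|V|]$, so polynomially many runs with fresh thresholds distinguish the cases. The thresholds can be sampled with exponentially small error, given polynomially many bits of each of the relevant values of $F$ as advice. Hence NP $\subseteq$ BPP/poly $=$ P/poly. □

## 5. Uniform Thresholds

The uniform law is the one used in the experiments of Raghavan and Zhang (2022). Theorem 1 bounds its gap by 44. We now obtain a much smaller constant with a combinatorial algorithm that is not given the thresholds. In this section, $\alpha=\sqrt3-1$, and $\mathbf e_j$ is the $j$th unit vector.

**Algorithm 2** (Targeting with Hidden Thresholds)

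Start with $T=\emptyset$ and residual weights equal to $b$. Repeat the following steps.

1. Observe the set $B$ of nodes that $T$ does not influence. If $B$ is empty, return $T$.
2. For $i\in B$, let $S_i=n(i)\setminus T$. Put $w=\sum_{i\in B}\big(\alpha|S_i|\,\mathbf e_i+\sum_{j\in S_i}\mathbf e_j\big)$.
3. Subtract from the residual weights the largest multiple $\epsilon w$ that keeps them nonnegative.
4. Add to $T$ the first node outside $T$ whose residual weight is zero.

**Theorem 2.** *If the thresholds $g_i$ are independent and uniform on $\{1,\dots,deg(i)\}$, Algorithm 2 returns a PIDS of expected weight at most $(2+\sqrt3)\,\mathbb Ez_{LP}$.*

**Proof.** The vector $w$ is nonzero and is supported outside $T$. Each round therefore adds a node, and there are at most $|V|$ rounds. Index them by $k$, and write $s_{ik}=|S_{ik}|$ and $r_{ik}=s_{ik}-c_i\ge1$ for $i\in B_k$. Every selected node has residual weight zero, so

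$$\sum_{j\in T}b_j\le(1+\alpha)\sum_k\epsilon_k\sum_{i\in B_k}s_{ik}.\tag{11}$$

Let $x$ be an optimal LP solution. Multiplying (1) for $S_{ik}$ by $\min\{1,\alpha s_{ik}/r_{ik}\}$ shows that $\alpha s_{ik}x_i+x(S_{ik})\ge\min\{\alpha s_{ik},r_{ik}\}$. The residual weights stay nonnegative, and hence

$$z_{LP}\ge\sum_k\epsilon_k\sum_{i\in B_k}\min\{\alpha s_{ik},r_{ik}\}.\tag{12}$$

Condition on the observations $B_1,\dots,B_k$. They determine $\epsilon_k$ and all sets $S_{ik}$. The conditioning event is an intersection of events that each involve a single threshold. A node $i\in B_k$ belongs to all of $B_1,\dots,B_k$, so its event is just $c_i<s_{ik}$. Thus $r_{ik}$ is conditionally uniform on $\{1,\dots,s_{ik}\}$.

This law stochastically dominates the uniform law on $[0,s_{ik}]$. The conditional mean of $\min\{\alpha s_{ik},r_{ik}\}$ is therefore at least $(\alpha-\alpha^2/2)s_{ik}$. Taking expectations in (11) and (12) gives the ratio $(1+\alpha)/(\alpha-\alpha^2/2)=2+\sqrt3$. □

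## 6. Conclusions

We studied the PIDS problem on arbitrary weighted graphs with independent random thresholds. One index $\kappa$ of the threshold law determines the gap of the strong formulation, measured as a ratio of expectations, up to an additive $O(1+\log\kappa)$. Under the stated complexity assumptions, it also determines the best ratio achievable in polynomial time to the same accuracy. The gap is bounded exactly when the upper tail of the law is doubling.

Several questions remain. Our estimate is asymptotically sharp for large $\kappa$, but it does not give the exact gap for uniform thresholds. We also do not know whether the ratio in Theorem 1(a) can be attained for general laws when the thresholds are hidden. Finally, it would be useful to know how much dependence between the thresholds of nearby nodes the upper bound can tolerate.

## References

Austrin P, Mossel E (2009) Approximation resistant predicates from pairwise independence. *Comput. Complexity* 18(2):249–271. arXiv:0802.2300.

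Bar-Yehuda R, Even S (1985) A local-ratio theorem for approximating the weighted vertex cover problem. *Ann. Discrete Math.* 25:27–45.

Bousquet O, Elisseeff A (2002) Stability and generalization. *J. Machine Learn. Res.* 2:499–526.

Calafiore G, Campi MC (2005) Uncertain convex programs: Randomized solutions and confidence levels. *Math. Programming* 102(1):25–46.

Chekuri C, Quanrud K (2019) On approximating (sparse) covering integer programs. *Proc. SODA*. arXiv:1807.11538.

Cicalese F, Milanič M, Vaccaro U (2013) On the approximability and exact algorithms for vector domination and related problems in graphs. *Discrete Appl. Math.* 161(6):750–767.

Deshpande A, Hellerstein L, Kletenik D (2014) Approximation algorithms for stochastic Boolean function evaluation and stochastic submodular set cover. *Proc. SODA*. arXiv:1303.0726.

Dinh TN, Shen Y, Nguyen DT, Thai MT (2014) On the approximability of positive influence dominating set in social networks. *J. Combinatorial Optim.* 27(3):487–503.

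Gupta A, Kehne G, Levin R (2024) Set covering with our eyes wide shut. *Proc. SODA*. arXiv:2304.02063.

Kempe D, Kleinberg J, Tardos É (2003) Maximizing the spread of influence through a social network. *Proc. KDD*, 137–146.

Khot S (2002) On the power of unique 2-prover 1-round games. *Proc. STOC*, 767–775.

Khot S, Regev O (2008) Vertex cover might be hard to approximate to within $2-\epsilon$. *J. Comput. System Sci.* 74(3):335–349.

Khot S, Kindler G, Mossel E, O'Donnell R (2007) Optimal inapproximability results for MAX-CUT and other 2-variable CSPs? *SIAM J. Comput.* 37(1):319–357.

Kozlov MK, Tarasov SP, Khachiyan LG (1979) Polynomial solvability of convex quadratic programming. *Soviet Math. Doklady* 20:1108–1111.

Mossel E (2010) Gaussian bounds for noise correlation of functions. *Geom. Funct. Anal.* 19(6):1713–1756.

OpenAI (2026) The Unique Games Theorem. Preprint, github.com/openai/math.

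Raghavan S, Zhang R (2022) Rapid influence maximization on social networks: The positive influence dominating set problem. *INFORMS J. Comput.* 34(3):1345–1365.

Saket R, Sviridenko M (2012) New and improved bounds for the minimum set cover problem. *Proc. APPROX*, 288–300.

Srinivasan A (2001) New approaches to covering and packing problems. *Proc. SODA*, 567–576.

Trevisan L (2001) Non-approximability results for optimization problems on bounded degree instances. *Proc. STOC*, 453–461.
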